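\documentclass[11pt]{article}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\est}{\mathrm{est}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\ }

\begin{document}

\begin{center}
{\Large\textbf{Optimal Peak Power vs.\ Time Tradeoffs\\[3pt] for Selection on Meshes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3in}

\centerline{\textbf{Abstract}}
\medskip

\noindent
We determine the time needed to find the median on a mesh-connected computer when at most $s$
processors may be active at once, answering a question of Stout. The mesh has fixed dimension
$d\geq 2$ and $N=n^d$ processors, each holding a key of $\Theta(\log n)$ bits. The optimal
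deterministic time is
\[
\Theta\left(\frac{N}{s}+n\log\left(2+\frac{\log n}{\log(2+sn/N)}\right)\right),
\]
while the optimal randomized time is $\Theta(N/s+n)$. Thus on an $n\times n$ mesh, finishing in
$O(n)$ time takes peak power $\Theta(n)$ with randomization and $n^{1+\Omega(1)}$ without it. The
deterministic lower bound allows arbitrary computations on the keys and arbitrary messages of
$O(\log n)$ bits. We also give tight bounds for every other rank, and for time as a function of
total energy. The linear array behaves differently: for $s\leq n$ the randomized time for the median is
$\Theta(n\log n/\log(s\log n))$, and the deterministic time is the same when $s\geq\log n$.
\bigskip

\section{Introduction}

Selection, the problem of finding the $R$th smallest of $N$ keys, has been studied on nearly
every model of computation. These include serial computers~\cite{BFPRT,FloydRivest},
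tapes~\cite{MunroPaterson}, parallel comparison trees~\cite{AKSS,AzarPippenger,Reischuk,Valiant},
sensor networks~\cite{GreenwaldKhanna}, and general distributed networks~\cite{KLW}.
On an $n\times n$ mesh it can be done in $\Theta(n)$ time by sorting~\cite{ThompsonKung}, and
specialized algorithms take only $1.45n$ steps~\cite{KNR}. These mesh algorithms are designed for
a machine on which all of the processors may run at once.

Stout~\cite{Stout06,Stout22} studied meshes on which they may not. He showed that many image
problems can be solved in optimal or nearly optimal time with only $n$ of the $n^2$ processors
active at any moment. For sorting this is impossible, because too much data has to move. He left
the median open: its peak power vs.\ time tradeoff was unknown, and he suggested that the answer
in dimension 2 would indicate the answer in other dimensions~\cite{Stout22}.

The closest earlier result is due to Gianinazzi et al.~\cite{Spatial}. In their 2-dimensional
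spatial computer model they gave a randomized selection algorithm using $O(n^2)$ energy, in which
every chain of dependent messages has total length $O(n)$. Their model does not limit peak power.
Their result suggests that the median should be as easy as summation, with time $\Theta(N/s+n)$
for peak power $s$ on a mesh of side $n$.

We show that this is true for randomized algorithms and false for deterministic ones. In every
fixed dimension $d\geq2$, for one-word keys and every rank $R\leq N/2$, the optimal deterministic
time is
\[
\Theta\left(\frac Ns+n\,\Lambda\!\left(\frac NR+\frac{sn}{N}\right)\right),
\qquad\mbox{where}\quad \Lambda(x)=\log\left(2+\frac{\log n}{\log x}\right).
\]
For the median on an $n\times n$ mesh with $s\leq n$ this is $\Theta(n^2/s+n\log\log n)$.
A deterministic median algorithm can have optimal time or optimal total energy, but it cannot have
both. Linear energy forces time $\Omega(n\log\log n)$, and time $O(n)$ forces energy
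$N^{1+\Omega(1)}$.

The formula resembles the one for parallel comparison trees~\cite{AKSS,AzarPippenger,Valiant},
with a trip across the mesh in place of a round of comparisons. However, it has a different cause.
Valiant's lower bound for comparisons holds even for the minimum, which a mesh finds in
$O(N/s+n)$ time. Our lower bound makes computation free and charges only for messages, which may
contain counts, hashes, or any other encoding of the data.

Section~\ref{sec:fund} defines the model. Section~\ref{sec:alg} gives the algorithms for
$d\geq2$, and Section~\ref{sec:lower} proves the matching lower bound, which is the main
contribution. Section~\ref{sec:line} shows that dimension 1 has a different tradeoff.
Section~\ref{sec:final} notes what remains open.

\section{Fundamentals}\label{sec:fund}

We use the model of~\cite{Stout22}, in a fixed dimension $d$. There are $N=n^d$ processors, with
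coordinates in $\{0,\ldots,n-1\}^d$, and each is linked to those at distance 1. We take $n$ to be a
sufficiently large power of 2, and logarithms are base 2. A processor knows its coordinates and
stores $O(1)$ words, each of at least $\log n$ and at most $O(\log n)$ bits. A word operation takes
one step, as does sending a word to a neighbor. Implied constants may depend on $d$ and on the
constant in the word length.

A processor must be \textit{active} to compute or communicate, and an active processor may wake a
neighbor. The \textit{peak power} $s$ is the largest number active at one time. The
\textit{energy} $E$ is the total number of active steps, so an algorithm taking time $T$ has
$E\leq sT$ and sends at most $2dE$ messages.

In the \textit{selection problem} each processor starts with a one-word nonnegative integer, its
\textit{key}, and the $R$th smallest key must be delivered to the \textit{center}
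$(n/2,\ldots,n/2)$. By symmetry we may assume $R\leq N/2$, and the median is the case $R=N/2$.
Deterministic bounds are for the worst case. Our randomized algorithms are always correct and
always obey the power limit, and we bound their expected time on every input. The randomized lower
bounds allow error probability $1/3$, so by truncation they also apply to expected time.

\subsection{Squirrels}

Following Stout, we describe a moving point of activity as a \textit{squirrel}. It carries $O(1)$
words and can read and write at the processor it occupies. Only $O(1)$ squirrels may occupy a
processor. Since an active processor may wake a neighbor, we let a squirrel wake a helper, which
goes back to sleep when its task is done. The population therefore varies, and the peak power is
its maximum. Squirrels that are waiting and counting steps are included in the population.

\subsection{Elementary Bounds}

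Give $R-1$ processors the key 0, and give the rest, including the origin, the key 1. Changing any
1 to 0 changes the answer. Hence each of at least $N/2$ processors must become active (with
probability at least $1/3$, for a randomized algorithm), and information must travel from the
origin to the center. Therefore every algorithm has
\begin{equation}\label{eq:trivial}
E=\Omega(N),\qquad T=\Omega(N/s),\qquad T\geq n/2 .
\end{equation}

For $x\geq2$ the function $\Lambda(x)$ is nonincreasing, at least 1, and $O(\log\log n)$. For
each constant $c$,
\begin{equation}\label{eq:Lambda}
\Lambda(y)=\Theta(\Lambda(x))\qquad\mbox{whenever}\quad 2\leq x\leq y\leq (x\log n)^c .
\end{equation}
Indeed, if $x\geq\log n$ then $\log y\leq 2c\log x$, and otherwise both sides are
$\Theta(\log\log n)$.

\section{Selection Algorithms}\label{sec:alg}

Throughout this section $d\geq2$. It will be useful to allow selection from a subset of the keys.

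\begin{theorem}\label{thm:upper}
Let $d\geq 2$, and suppose at least $R$ of the keys are marked. For every $s\geq1$ the $R$th
smallest marked key can be found deterministically, with peak power $s$, in time
\[
O\bigl(N/s+n\,\Lambda(2+N/R+sn/N)\bigr).
\]
\end{theorem}

Ties are broken by position, so we may assume that the keys are distinct. The algorithm works in
rounds, each of which shrinks a set of \textit{candidates}, initially the marked keys. A round
must cross the mesh, so there can only be a few rounds. As the candidates become sparse it
becomes cheaper to visit them, and part of the saving is spent on making the next round more
accurate.

\subsection{Summaries}

We estimate ranks by merging and thinning sorted lists. This method goes back to Munro and
Paterson~\cite{MunroPaterson}. It has been used in networks~\cite{GreenwaldKhanna}, with the
accuracy varying by level~\cite{Manjhi}, and with relative errors~\cite{ZhangWang}.

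A \textit{summary} of a set $S$ of keys is a sorted list of some of its members, with positive
integer weights. Let $\est(y)$ be the total weight of the entries $\leq y$, and $\rank(y)$ the
number of members of $S$ that are $\leq y$. The summary has \textit{accuracy} $\gamma$ if
$\est(y)\leq\rank(y)\leq\gamma\,\est(y)$ for all $y$. Merging summaries of disjoint sets preserves
accuracy.

To \textit{thin} a summary by $\eta\leq1$, keep its first entry, and thereafter keep an entry
only if its cumulative weight exceeds $1+\eta$ times that of the last entry kept. A kept entry
absorbs the weights of the entries dropped just before it. This multiplies $\gamma$ by at most
$1+\eta$ and leaves at most $1+(\log|S|)/\eta$ entries.

A \textit{$j$-cube} is one of the $N/2^{dj}$ aligned subcubes of side $2^j$. Fix an integer
$q\geq8$. The summary of a 0-cube is its candidate, if it has one, with weight 1. The summary of a
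$j$-cube is formed by merging those of its $2^d$ children and thinning by $1/(qj^2)$. It has
$O(qj^3)$ entries, and since $\prod_j(1+1/(qj^2))\leq e^{\pi^2/(6q)}\leq1+2/q$, it has accuracy
$\gamma=1+2/q$.

\begin{lemma}\label{lem:pivots}
From a summary of $S$ of accuracy $\gamma=1+2/q$ and a rank $k\leq|S|$ one can find
$\lo\in S$ and $\hi\in S\cup\{\infty\}$ such that the $k$th smallest member of $S$ is in
$[\lo,\hi]$, and fewer than $4k/q$ members lie strictly between $\lo$ and $\hi$.
\end{lemma}
\textit{Proof:\,}
Let $\lo$ be the first entry with $\gamma\,\est(\lo)\geq k$. Let $\hi$ be the first with
$\est(\hi)\geq k$, or $\infty$ if there is none. Every $y<\lo$ has $\rank(y)<k$, and
$\rank(\hi)\geq k$, which proves the first claim. Every $y<\hi$ has $\rank(y)<\gamma k$, and
$\rank(\lo)\geq k/\gamma$. The second claim follows since $\gamma-1/\gamma\leq4/q$.
$\Box$
\medskip

Summaries are stored in place. An entry stays at the processor that holds its key, along with its
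weight and the coordinates of the next entry, so each processor needs $O(1)$ words. Following a
pointer within a $j$-cube takes $O(2^j)$ steps. Hence one squirrel can form the summary of a
$j$-cube from those of its children in $O(qj^32^j)$ time.

\subsection{The Deterministic Algorithm}

\textit{Proof of Theorem~\ref{thm:upper}:\,}
Let $b$ be the largest power of 2 not exceeding $n^{1/(4d)}$, and call the cubes of side $b$
\textit{blocks}. Let $p$ be the largest power of $2^d$ not exceeding
$\min(s/3,\sqrt b\,N/n)$, or 1 if there is none. Put $\sigma=\max(1,pn/N)$, so that
$\sigma\leq\sqrt b$. Divide the mesh into $p$ equal cubes, the \textit{territories}, each a union
of blocks. Each territory has a squirrel, its \textit{owner}, which stays awake throughout. Using
the hierarchy of cubes, the owners can be put in place, receive a broadcast, or add up one number
apiece, in $O(n)$ time.

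The candidates of each block are kept in a linked list in z-order, i.e., the order in which a
depth-first traversal of the hierarchy meets them. The head and length of the list are stored at
the block's corner. The owners build these lists initially in $O(N/p)$ time.

Suppose a round starts with $m=N/\rho$ candidates, of which the $k$th smallest is wanted. Put
\[
q=8\min\bigl(\sigma\lfloor\rho^{1/6}\rfloor,\ \lceil\sqrt b\,\rceil\bigr).
\]
The round has three phases. All of the time bounds below can be computed from $n$, $p$, and $m$,
so the squirrels synchronize by counting steps.

\step{Summarizing the blocks.}
One squirrel summarizes a block level by level, visiting only the nonempty cubes. It keeps the
summaries at the current level chained together in z-order, and follows the chain, merging those
that have the same parent. A hop between consecutive nonempty cubes costs $O(2^i)$ if the smallest
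cube containing both is an $i$-cube. That cube accounts for fewer than $2^d$ such hops on each of
at most $i$ levels. Thus, for a constant $C$, a block with $\mu$ candidates takes time at most
\[
\mathrm{cost}(\mu)=C\Bigl(b+q\sum_{j=1}^{\log b}j^32^j\min(\mu,\,b^d/2^{dj})\Bigr).
\]
This is $O(qb^d)=O(n)$. Since $d\geq2$,
\[
\min(m,N/2^{dj})\leq m^{1/3}(N/4^j)^{2/3}=N\rho^{-1/3}2^{-4j/3}.
\]
Since $\sum_j j^32^{-j/3}$ converges, the costs of all the blocks add up to at most
$W=C'(N/b+qN\rho^{-1/3})$, for a constant $C'$.

The candidates may be concentrated in a few territories, so the work has to be shared. Each owner
walks through its blocks in a snake order, adding up their costs, and ends a \textit{segment} as
soon as the segment's cost reaches $W/p$. It wakes a helper at the start of each segment. The walk
takes $O(N/(pb))$ time. Over the whole mesh at most $p$ segments have cost $\geq W/p$, and each
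territory has at most one other, so there are at most $2p$ helpers. When the walks are over, each
helper summarizes the blocks in its segment, taking $O(W/p+n)$ time. The segments are disjoint, so
helpers never meet. If $p=1$ the owner does this work itself.

\step{Summarizing the mesh.}
The larger cubes are also summarized level by level, each by the owner whose territory contains its
corner. Level $j$ takes $O(qj^32^j(1+N/(p2^{dj})))$ time, so the levels from the blocks up to
level $h$ take
\[
O\bigl(q\log^3n\,(2^h+N/(pb))\bigr).
\]
If $p<\sqrt n$ then $n\leq N/(pb)$, and we continue all the way to $2^h=n$.

If $p\geq\sqrt n$ we stop at $2^h=n/b$, where $q2^h\log^3n=O(n)$. There are now $b^d$
summaries, with different owners. Since $b^dq\log^3n=o(n^{1/3})$, their entries can be given
distinct numbers $i\leq n^{1/3}$, computed from the cube and the position in the list. In $O(n)$
time each of these owners follows its list, waking a courier at each entry. Courier $i$ waits,
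and then carries its entry along a shortest path so as to reach the origin at time $t_0+i$, where
$t_0$ is a common deadline $O(n)$ steps ahead. It continues to $(i,0,\ldots,0)$ and leaves the
entry there. At any moment the inbound couriers are at distinct distances from the origin, as are
the outbound ones, so no processor is crowded. There are at most $p$ couriers. One squirrel then
sorts the entries by insertion in $O(n^{2/3})$ time, giving a summary of all the candidates.

\step{Discarding candidates.}
The keys $\lo$ and $\hi$ of Lemma~\ref{lem:pivots} are broadcast to the owners. Helpers, assigned
to segments as before, follow the candidate lists. They count the candidates $\leq\lo$ and those
$\leq\hi$, and unlink all that are not strictly between the two. The counts are added up in
$O(n+N/(pb))$ time. If $\lo$ or a finite $\hi$ has rank $k$ then it is carried to the center and
the algorithm stops. Otherwise $k$ is reduced by $\rank(\lo)$, the new $m$ is broadcast, and
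another round begins.

\step{Total time.}
There is one squirrel if $p=1$, and there are at most $3p\leq s$ otherwise. Since
$q\leq8\sigma\rho^{1/6}$, $q=O(\sqrt b)$, and $\sigma N/p\leq N/p+n$, a round takes time
\[
O\left(n+\frac Np\left(\rho^{-1/6}+\frac{\log^3n}{\sqrt b}\right)\right).
\]
By Lemma~\ref{lem:pivots} the next value $\rho'$ exceeds $(N/k)(q/4)$. Thus the first round gives
$\rho'\geq2\sigma N/R$. Since $k\leq m$, every round gives both $\rho'\geq2\rho$ and
$\rho'\geq\min(\rho^{7/6},\rho\sqrt b)$. As $\rho\leq N$ in every round, there are
$O(\Lambda(2\sigma N/R))=O(\log\log n)$ rounds. The terms $\rho^{-1/6}$ decrease geometrically, so
the total time is $O(N/p+n\Lambda(2\sigma N/R))$.

If $s/3\leq\sqrt b\,N/n$ then $p=\Theta(s)$, and this is within the stated bound. Otherwise
$\sigma=\Theta(\sqrt b)$ and the time is $O(n)$.
$\Box$

\subsection{Using Randomization}

The algorithm needs only $O(1)$ rounds once the candidates are polynomially sparse. Random
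sampling, in the manner of Floyd and Rivest~\cite{FloydRivest} (see also~\cite{Spatial,Reischuk}),
reaches that state at once.

\begin{theorem}\label{thm:random}
For $d\geq2$, $s\geq1$, and $1\leq R\leq N/2$, the optimal randomized time for selection with peak
power $s$ is $\Theta(N/s+n)$.
\end{theorem}
\textit{Proof:\,}
The lower bound is~(\ref{eq:trivial}). For the upper bound, the owners scan their territories and
mark each key independently with probability $1/n$. Put $D=\lceil N/n^{1/4}\rceil$. Let $\lo$ and
$\hi$ be the marked keys whose ranks among the marked keys are $\lceil(R-D)/n\rceil$ and
$\lceil(R+D)/n\rceil$, using $-\infty$ or $\infty$ for a rank that is out of range. These ranks
are $O(N/n)$, so Theorem~\ref{thm:upper} finds both keys in $O(N/s+n)$ time.

The number of marks on the $i$ smallest keys has mean $i/n$ and variance at most $N/n$. By
Chebyshev's inequality it is within $D/(2n)$ of its mean except with probability
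$4Nn/D^2\leq4/\sqrt n$. Apply this to those of $i=R-2D$, $R$, $R+2D$ that lie in $[1,N]$. It
follows that, with probability $1-O(1/\sqrt n)$, the interval $[\lo,\hi]$ contains the answer and
at most $4D$ keys. A scan checks this, and we start over if it fails. Otherwise we mark exactly
the keys in the interval and select among them. The desired rank is now at most $4D$, so
Theorem~\ref{thm:upper} again takes $O(N/s+n)$ time.
$\Box$

\section{Less Energy, Slower Selection}\label{sec:lower}

The lower bound holds for a stronger machine. In each step a processor may send a message of
$O(\log n)$ bits to each neighbor. What it sends may be any function of its position, its key, the
time, and everything it has received earlier. Memory, computation, and listening are free, and a
processor may draw conclusions from silence. Only the messages sent are counted.

\begin{theorem}\label{thm:lower}
Let $d\geq2$, $1\leq R\leq N/2$, and $M\geq N$. Suppose a deterministic algorithm finds the $R$th
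smallest key for all inputs with keys in $\{0,\ldots,n-1\}$, always sending at most $M$ messages of
$O(\log n)$ bits. Then its worst-case time is $\Omega(n\,\Lambda(M/R))$.
\end{theorem}

No single cut of the mesh is a bottleneck, since an algorithm of linear energy can afford to send
$N/n$ words across every coordinate hyperplane. Instead we cut the mesh into many small boxes, so
that far fewer bits cross their boundaries than there are undetermined keys inside. Most of these
keys then remain undetermined as seen from outside. One side of the mesh cannot concentrate on the
keys that matter, because which ones matter depends on the other side, and that news takes
$\Omega(n)$ steps to arrive. We then exchange the roles of the sides and repeat with larger boxes.

The alternation between the sides, and the use of padding to move the answer, come from round
elimination in communication complexity~\cite{GuhaMcGregor,MNSW}. The boxes are chosen by the
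usual shifting argument~\cite{HochbaumMaass}.

\subsection{Traps}

Fix the algorithm. A message sent during the first $n\log n$ steps is described by its time, its
directed link, and its contents. Choose $\lambda=\Theta(\log n)$ so that there are fewer than
$2^\lambda$ descriptions. Then there are at most $2^{\lambda\mu}$ sets of at most $\mu$ such
messages. Let $\rho_0$ be the least power of 2 that is at least $\max(2^{d+5},32\lambda M/R)$.
For $\rho\geq\rho_0$ we have
\begin{equation}\label{eq:rho}
N/\rho\leq R/32\qquad\mbox{and}\qquad \lambda M/\rho\leq N/64 .
\end{equation}

The two \textit{sides} of the mesh consist of the processors with first coordinate less than $n/4$,
and those with first coordinate at least $3n/4$. The \textit{grid} with spacing $g$ and offset $a$
cuts every link along which a coordinate changes between $x-1$ and $x$, where
$x\equiv a\pmod g$. The resulting pieces of the mesh are its \textit{boxes}. The
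\textit{density} of a set $S$ in an interval $I$ of integers is $|S\cap I|/|I|$. The
\textit{history} of a processor consists of its key and the messages it has sent and received,
with their times.

A \textit{cell} is a set of processors, one of which is its \textit{leader}, together with a set of
\textit{allowed values}. For each allowed value $v$ it has a specified assignment of keys to its
processors, in which the leader's key is $v$. The other keys in the cell may also depend on $v$.
(This freedom is needed because the algorithm might, for example, transmit the sum of the keys in
the cell.) A \textit{family} consists of disjoint cells and a fixed key for each processor outside
them. Its inputs are obtained by choosing an allowed value for each cell, in all possible
combinations. A cell is \textit{sealed until $t$} if the messages entering and leaving it in steps
$1,\ldots,t$ are the same for all inputs of the family.

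Let $\rho$ be a power of 2 with $\rho_0\leq\rho\leq n^{1/3}$, and put $m=N/\rho$. A
\textit{$(t,\rho)$-trap} consists of a family, a grid of spacing $g\leq\rho$, and an interval $J$
of key values whose length is a power of 2 and at least $n/\rho^3$, such that:
\begin{enumerate}
\item[(a)] Each cell lies within one box. There are $m$ \textit{open} cells, whose leaders are on
one side of the mesh, and $m$ \textit{partners} and $4m$ \textit{switches}, whose leaders are on
the other side.
\item[(b)] The open cells are matched with the partners. Matched cells have the same allowed values,
which form a subset of $J$ of density at least $1/\rho$. A switch has two allowed values, one below
$J$ and one above $J$.
\item[(c)] The partners and switches are sealed until $t$.
\item[(d)] The key of each processor that is not a leader is either below $J$ on all inputs
(\textit{low}), above $J$ on all inputs (\textit{high}), or the same member of $J$ on all inputs
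(\textit{stuck}). Exactly $R-4m$ are low, and at most $m$ are stuck.
\end{enumerate}

\begin{lemma}\label{lem:end}
If there is a $(t,\rho)$-trap then the algorithm's worst-case time exceeds $t$.
\end{lemma}
\textit{Proof:\,}
Fix the values of the open cells and partners. If every switch is set below $J$ then $R$ keys are
below $J$, and so is the answer. If every switch is set above $J$ then at most
$(R-4m)+m+2m<R$ keys are in or below $J$, so the answer is above $J$. By (c), every processor
outside the switches has the same history through step $t$ on these two inputs. By (a) and
$g\leq n^{1/3}$, the center is such a processor.
$\Box$

\begin{lemma}\label{lem:step}
Let $\rho'=\rho^{3d+6}$ and $t'=t+n/4$, and suppose $\rho'\leq n^{1/3}$ and $t'\leq n\log n$. If
there is a $(t,\rho)$-trap then there is a $(t',\rho')$-trap.
\end{lemma}
\textit{Proof:\,}
Put
\[
m'=N/\rho',\qquad g'=g\rho^2\leq\rho^3,\qquad B=\rho^{3d+2},\qquad B'=128\rho' .
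\]
Divide $J$ into $B$ equal intervals, called \textit{buckets}, and each bucket into $B'$ equal
intervals, called \textit{slots}. Since $BB'\leq(\rho')^2$, the length of a slot is a power of 2
that is at least $n/(\rho')^3\geq1$. The new interval $J'$ will be a slot. We write an input of
the old family as $(x,y)$, where $x$ lists the values of the open cells and $y$ lists those of the
partners and switches. Fix any one choice $y^0$ of the latter.

\step{Step 1: Give nearby cells different buckets.}
Let $S_c$ be the set of allowed values of an open cell $c$. It has density at least $1/\rho$ in
$J$, so it has density at least $1/(2\rho)$ in at least $B/(2\rho)\geq(2g')^d$ buckets. Fewer than
$(2g')^d$ other leaders differ from the leader of $c$ by less than $g'$ in every coordinate. We can
therefore choose one of these buckets, $K_c$, greedily for each $c$, so that open cells with
leaders this close get different buckets. Put $V_c=S_c\cap K_c$ and $X=\prod_cV_c$.

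\step{Step 2: Fix the messages that cross a coarser grid.}
Let $a$ be the offset of the old grid. Consider the $\rho^2$ grids of spacing $g'$ with offsets
$a+ig$, $0\leq i<\rho^2$. Their boxes are unions of old boxes, and no link is cut by two of them.
Hence for each $x\in X$ one of these grids is crossed by at most $M/\rho^2$ messages during steps
$1,\ldots,t'$ on the input $(x,y^0)$. Call this grid, together with this set of messages, the
\textit{record} of $x$. By~(\ref{eq:rho}) the number of possible records is at most
\[
\rho^2\,2^{\lambda M/\rho^2}\leq\rho^2\,2^{m/64}\leq2^{m/2}.
\]
So there is a set $X'\subseteq X$, with $|X'|\geq2^{-m/2}|X|$, whose members all have the same
record. Its grid is the new grid.

Let $A_c=\{x_c:x\in X'\}$. Since $|X'|\leq\prod_c|A_c|$, at least $m/2$ open cells have
$|A_c|\geq|V_c|/2$. At least $m/(2B)$ of these have the same bucket $K$, and we call those cells
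\textit{good}. For a good cell $c$ the set $A_c$ has density at least $1/(4\rho)$ in $K$. By
Step~1, every other open cell in the new box containing $c$ has a bucket different from $K$. In
particular the good cells lie in different boxes.

\step{Step 3: Choose the slot.}
Fix $x^*\in X'$, and call $x^*_c$ the \textit{default value} of both the open cell $c$ and its
partner. Counted with multiplicity, there are at most $3m$ default values and stuck keys. Call a
slot \textit{crowded} if it contains more than $m'$ of them. At most $3m/m'=3\rho'/\rho$ slots are
crowded.

Say that a slot of $K$ \textit{suits} a good cell $c$ if it is not crowded, $A_c$ has density at
least $1/(8\rho)$ in it, and $A_c$ has members both below and above it. At least
$B'/(8\rho)=16\rho'/\rho$ slots satisfy the density condition. Removing the first and last of
these, and the crowded ones, leaves at least $8\rho'/\rho=B'/(16\rho)$ slots that suit $c$. By
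averaging, some slot $J'$ suits at least
\[
\frac{m}{2B}\cdot\frac1{16\rho}=\frac{\rho^2m'}{32}\geq5m'
\]
good cells. Choose $5m'$ of them.

\step{Step 4: Define the new family.}
For each chosen cell $c$, the new box $Q_c$ containing it becomes a cell, with the same leader. It
meets no old partner or switch, since those are near the opposite side. For each $v\in A_c$ pick a
member of $X'$ whose coordinate $c$ is $v$, and let the value $v$ assign keys to $Q_c$ as that
member does.

Make $m'$ of the cells $Q_c$ partners, with allowed values $A_c\cap J'$. For each of these, the old
partner of $c$ becomes the matching open cell, with its allowed values restricted to
$A_c\cap J'\subseteq S_c$. Make the other $4m'$ cells $Q_c$ switches, allowing one member of $A_c$
below $J'$ and one above. The old open cells outside the boxes $Q_c$, and the remaining old
partners, are frozen at their default values and cease to be cells. The old switches are also
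frozen, $j$ of them below $J$ and the rest above, where $j$ is determined next.

\step{Step 5: Verify the conditions.}
Conditions (a) and (b) hold by construction, with the sides exchanged, since $g'\leq\rho'$ and
$1/(8\rho)\geq1/\rho'$.

For (d), keys that were low or high remain so. Keys that were stuck, and the keys of frozen
leaders, are constant. The only other non-leaders are the leaders of old open cells $e\neq c$
inside some $Q_c$. Such a key stays in the bucket $K_e\neq K$, so it is always below $J'$ or always
above $J'$. The keys now stuck are old stuck keys or default values lying in $J'$, and there are at
most $m'$ of them because $J'$ is not crowded. Leaving out the leaders of the old switches, the
number $L$ of keys now low does not depend on $j$, and $R-4m\leq L\leq R-m$. Hence
$j=R-4m'-L$ lies between $0$ and $4m$, and this choice makes exactly $R-4m'$ keys low.

For (c), every input of the new family is an input $(x,y)$ of the old one, and within each new box
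$x$ agrees with some member of $X'$. First run the algorithm on $(x,y^0)$. We claim that the
messages crossing the new grid through step $t'$ are exactly those in the common record of $X'$.
Suppose this holds before some step. Then each box has the same keys, and has received the same
messages, as in the run for some member of $X'$. It therefore sends the recorded messages in this
step, and no others. The claim follows by induction.

Now change $y^0$ to $y$. This changes keys only in the old partners and switches, which are sealed
until $t$. So all processors outside them have unchanged histories through step $t$, and those at
distance greater than $n/4$ from them have unchanged histories through step $t'$. The boxes $Q_c$
are at distance at least $n/2-2n^{1/3}>n/4$ from them. Thus the messages entering and leaving each
$Q_c$ through step $t'$ are still the recorded ones.
$\Box$
\medskip

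\noindent\textit{Proof of Theorem~\ref{thm:lower}:\,}
Suppose $\rho_0\leq n^{1/3}$, and put $m=N/\rho_0$. There is a $(0,\rho_0)$-trap with $g=1$ and
$J=[n/4,3n/4)$ in which every cell is a single processor. Open cells and partners allow all of $J$,
and switches allow $0$ and $n-1$. Of the remaining processors, $R-4m$ have key 0 and the rest have
key $n-1$. By~(\ref{eq:rho}) these numbers are feasible.

Lemma~\ref{lem:step} can now be applied
\[
r=\left\lfloor\log_{3d+6}\frac{\log n}{3\log\rho_0}\right\rfloor\leq\log\log n
\]
times, and Lemma~\ref{lem:end} gives $T>rn/4$. The bound $T\geq n/2$ holds for the stronger
machine too, so $T=\Omega(n\Lambda(\rho_0))$. If $\rho_0>n^{1/3}$ this follows from $T\geq n/2$
alone. Finally $\rho_0=O((M/R)\log n)$, so~(\ref{eq:Lambda}) completes the proof.
$\Box$

\subsection{The Optimal Tradeoffs}

\begin{theorem}\label{thm:main}
For $d\geq2$, $s\geq1$, and $1\leq R\leq N/2$, the optimal deterministic time for selecting the
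$R$th smallest key with peak power $s$ is
\[
\Theta\bigl(N/s+n\,\Lambda(N/R+sn/N)\bigr).
\]
\end{theorem}
\textit{Proof:\,}
Put $x=N/R+sn/N\geq2$. Theorem~\ref{thm:upper} gives the upper bound, and~(\ref{eq:trivial}) gives
$T=\Omega(N/s)$. It remains to show $T=\Omega(n\Lambda(x))$, for which we may assume
$T\leq n\log n$. Then at most $M=\max(N,2dsn\log n)$ messages are sent, and
$M/R\leq2dx^2\log n$. Apply Theorem~\ref{thm:lower} and~(\ref{eq:Lambda}).
$\Box$

\begin{corollary}
For each $d\geq2$ there is a constant $c$ such that, for $E\geq cN$ and $1\leq R\leq N/2$, the
optimal deterministic time for selection with energy at most $E$ is $\Theta(n\,\Lambda(E/R))$.
\end{corollary}
\textit{Proof:\,}
The lower bound is Theorem~\ref{thm:lower} with $M=2dE$. For the upper bound put
$L=\Lambda(E/R)$ and $s=\lfloor\varepsilon E/(nL)\rfloor$, for a constant $\varepsilon>0$. With
$x=N/R+sn/N$ we have $E/R\leq x^2\log n$ for large $n$. By Theorem~\ref{thm:main}
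and~(\ref{eq:Lambda}) the time is at most $C(N/s+nL)$, where $C$ does not depend on $\varepsilon$.
The energy is then at most $CN+C\varepsilon E$. Taking $\varepsilon=1/(2C)$ and $c=2C$ gives
energy at most $E$ and time $O(nL)$.
$\Box$
\medskip

In particular, with energy $cN$ the median takes $\Theta(n\log\log n)$ time, and it can be found
deterministically in $O(n)$ time if and only if the energy allowed is $N^{1+\Omega(1)}$.

\section{Linear Arrays}\label{sec:line}

On a line a sparse set of candidates may cost as much to visit as a dense one, so the saving used
in Section~\ref{sec:alg} disappears. Single cuts are now bottlenecks, and known methods from
communication complexity give the lower bound.

For a two-party problem $f$, let $f^{(B)}$ be the following problem. One player has
$x_1,\ldots,x_B$, the other has $i$, $y$, and $x_1,\ldots,x_{i-1}$, and they must compute
$f(x_i,y)$. The recipient of the last message gives the answer. We use the round elimination lemma
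of Sen and Venkatesh~\cite[Result~2]{SenVenkatesh}:

\begin{quote}
Suppose $f^{(B)}$ has a public-coin protocol with error less than $\delta$ and $r$ alternating
messages of $\ell$ bits, in which the holder of $x_1,\ldots,x_B$ speaks first. Then $f$ has one with
error less than $\delta+\frac12(2\ell\ln2/B)^{1/2}$ and $r-1$ such messages, in which the other
player speaks first.
\end{quote}

\begin{theorem}\label{thm:line}
For $d=1$ and $1\leq s\leq n$, the optimal randomized time for finding the median with peak power
$s$ is $\Theta(n\log n/\log(s\log n))$. For $\log n\leq s\leq n$ this is also the optimal
deterministic time.
\end{theorem}
\textit{Proof:\,}
For the upper bounds, maintain an interval of values containing the answer. Split it evenly by $s$
thresholds, and let $s$ squirrels traverse the array in single file, each counting the keys below
one threshold. This takes $O(n)$ time and shrinks the interval by a factor of $s+1$, up to rounding.
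Keys have $O(\log n)$ bits, so the total time is $O(n\log n/\log(s+1))$. This suffices for
$s\geq\log n$.

For smaller $s$ use one squirrel, and put $\beta=\lfloor\sqrt{\log n}\rfloor$. Suppose the interval
holds $m$ keys and the $k$th of them is wanted. Split it evenly into $\beta$ pieces. In one pass,
sample its keys with probability $\min(1,\beta^4/m)$ and count the samples in each piece. The
counters, capped at $\beta^5$, fit together in one word. By the inequalities of Markov and
Chebyshev, with probability at least $1-2/\beta$ they estimate the number of keys in the first $i$
pieces with error less than $m/\beta$, for every $i$. Let $u$ and $v$ be the first pieces at which
the estimate reaches $k-m/\beta$ and $k+m/\beta$ respectively, using the last piece if there is
none. When the estimates are good, the answer lies in pieces $u$ through $v$, and the pieces
strictly between them hold at most $4m/\beta$ keys. A pass with four exact counters determines
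whether the answer is before $u$, in $u$, between $u$ and $v$, in $v$, or after $v$, and that part
becomes the new interval. Neither the length of the interval nor $m$ ever grows, and with
probability at least $1-2/\beta$ one of them shrinks by a factor $\Omega(\beta)$ or the answer is
found. The expected number of passes is therefore $O(\log n/\log\log n)$.

For the lower bound we use a padding construction as in~\cite{GuhaMcGregor}. In the game $G_h$ each
player has $B^h$ integers in $[0,2B^h)$, and they must find the parity of the $B^h$-th smallest of
all of their integers. The game $G_0$ is the AND of two bits, which with no messages has error at
least $1/2$. Further, $G_h^{(B)}$ reduces to $G_{h+1}$. The first player adds $2B^h(j-1)$ to every
member of $x_j$. The second adds $2B^h(i-1)$ to every member of $y$, and pads with $(B-i)B^h$ zeros
and $(i-1)B^h$ copies of the largest value. Taking $B=100\ell r^2$ and eliminating $r$ rounds shows
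that $G_r$ has no protocol with $r$ messages of $\ell$ bits and error less than $0.4$.

Suppose the median can be found in time $T\leq n\log n$ with error at most $1/3$, and put
$r=\lceil4T/n\rceil$. If $B^r\leq n/4$, place the inputs of $G_r$ on the two sides of the array,
and fill the remaining positions equally with $0$ and $n-1$. Public coins supply the algorithm's
random bits, and choose a random link in each of $[n/4,3n/8]$ and $[5n/8,3n/4]$. Each player
reports the messages that cross his or her link toward the center. The links are at least $n/4$
apart, so one player's reports through step $t$ let the other compute reports through step
$t+n/4$. After $r$ alternating messages the recipient can compute the answer at the center.

The expected number of messages on the two links is $O(sT/n)=O(sr)$. By Markov's inequality,
cutting the players' messages off at a suitable $\ell=O(sr\log n)$ bits keeps the error below
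$0.4$. This is a contradiction, so $B^r>n/4$. Since $B=O(s\log^4n)$ we get
$r=\Omega(\log n/\log(s\log n))$, and $T\geq n/2$ implies $T=\Omega(rn)$.
$\Box$

\section{Final Remarks}\label{sec:final}

Theorems~\ref{thm:random} and~\ref{thm:main} confirm Stout's expectation that dimension 2 is
representative of the higher dimensions, while Theorem~\ref{thm:line} shows that it is not
representative of dimension 1. For deterministic algorithms on a linear array with $s<\log n$ our
bounds do not always match. They are $\Omega(n\log n/\log\log n)$ and $O(n\log n/\log(s+1))$.

The algorithm of Theorem~\ref{thm:upper} only copies and compares keys, whereas
Theorem~\ref{thm:lower} allows any operations on them. Thus for $d\geq2$ arithmetic and coding do
not improve the tradeoff by more than a constant factor. The lower bound does use keys of $\log n$
bits. It does not apply to an image with a fixed number of gray levels, whose median can be found
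by a fixed number of summations.

Two variants considered in~\cite{Stout22} are not covered here. One lets a processor run faster when
given more power. The other requires the pattern of activation to be independent of the data. Our
lower bounds apply to the second variant, but the algorithms for $d\geq2$ obtain their savings by
following the surviving candidates, and we do not know the optimal tradeoff when this is forbidden.

\begin{thebibliography}{99}
\small

\bibitem{AKSS} M. Ajtai, J. Koml\'os, W.L. Steiger, and E. Szemer\'edi, ``Optimal parallel selection
has complexity $O(\log\log n)$'', \textit{J. Comput. Syst. Sci.} 38 (1989).

\bibitem{AzarPippenger} Y. Azar and N. Pippenger, ``Parallel selection'', \textit{Discrete Applied
Math.} 27 (1990).

\bibitem{BFPRT} M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, and R.E. Tarjan, ``Time bounds for
selection'', \textit{J. Comput. Syst. Sci.} 7 (1973).

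\bibitem{FloydRivest} R.W. Floyd and R.L. Rivest, ``Expected time bounds for selection'',
\textit{Comm. ACM} 18 (1975).

\bibitem{Spatial} L. Gianinazzi, T. Ben-Nun, M. Besta, S. Ashkboos, Y. Baumann, P. Luczynski, and
T. Hoefler, ``The spatial computer: A model for energy-efficient parallel computation'',
arXiv:2205.04934 (2022).

\bibitem{GreenwaldKhanna} M.B. Greenwald and S. Khanna, ``Power-conserving computation of
order-statistics over sensor networks'', \textit{Proc. PODS} (2004).

\bibitem{GuhaMcGregor} S. Guha and A. McGregor, ``Stream order and order statistics: Quantile
estimation in random-order streams'', \textit{SIAM J. Comput.} 38 (2009).

\bibitem{HochbaumMaass} D.S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing
problems in image processing and VLSI'', \textit{J. ACM} 32 (1985).

\bibitem{KNR} D. Krizanc, L. Narayanan, and R. Raman, ``Fast deterministic selection on
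mesh-connected processor arrays'', \textit{Algorithmica} 15 (1996).

\bibitem{KLW} F. Kuhn, T. Locher, and R. Wattenhofer, ``Distributed selection: A missing piece of
data aggregation'', \textit{Comm. ACM} 51 (2008).

\bibitem{Manjhi} A. Manjhi, S. Nath, and P.B. Gibbons, ``Tributaries and deltas: Efficient and robust
aggregation in sensor network streams'', \textit{Proc. SIGMOD} (2005).

\bibitem{MNSW} P.B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, ``On data structures and
asymmetric communication complexity'', \textit{J. Comput. Syst. Sci.} 57 (1998).

\bibitem{MunroPaterson} J.I. Munro and M.S. Paterson, ``Selection and sorting with limited storage'',
\textit{Theoret. Comput. Sci.} 12 (1980).

\bibitem{Reischuk} R. Reischuk, ``Probabilistic parallel algorithms for sorting and selection'',
\textit{SIAM J. Comput.} 14 (1985).

\bibitem{SenVenkatesh} P. Sen and S. Venkatesh, ``Lower bounds for predecessor searching in the cell
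probe model'', arXiv:cs/0309033; \textit{J. Comput. Syst. Sci.} 74 (2008).

\bibitem{Stout06} Q.F. Stout, ``Algorithms minimizing peak power on mesh-connected systems'',
manuscript; announced in \textit{Proc. SPAA} (2006).

\bibitem{Stout22} Q.F. Stout, ``Low power mesh algorithms for image problems'', arXiv:2212.02640
(2022).

\bibitem{ThompsonKung} C.D. Thompson and H.T. Kung, ``Sorting on a mesh-connected parallel
computer'', \textit{Comm. ACM} 20 (1977).

\bibitem{Valiant} L.G. Valiant, ``Parallelism in comparison problems'', \textit{SIAM J. Comput.} 4
(1975).

\bibitem{ZhangWang} Q. Zhang and W. Wang, ``An efficient algorithm for approximate biased quantile
computation in data streams'', \textit{Proc. CIKM} (2007).

\end{thebibliography}

\end{document}
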